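# Learning All Pattern Languages in Polynomial Total Learning Time: A Smoothed Average-Case Analysis

Claude

*Autonomous unpublished manuscript*

A pattern is a string of constants and variables, and its language is obtained by replacing the variables with non-empty strings. Zeugmann (1998) bounded the expected total learning time of Lange and Wiehagen's pattern learner under the uniform distribution. His bound contains the factor $2^k$, where $k$ is the number of variables.

We show that this factor can be removed after an arbitrarily small random perturbation of the distribution. Fix an alphabet with at least 25 letters. For each variable, multiply the probabilities of its substitution strings by $1+\sigma$ or $1-\sigma$ at random, keeping the distribution of lengths unchanged. For almost every outcome, a single learner, which is not told the outcome, learns **every** pattern $\pi$ in expected total learning time **polynomial in $|\pi|$ and $1/\sigma$**. Neither the number of variables nor the number of their occurrences is restricted.

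The method extends to a class of length biased uniform distributions whose weights are unknown. On the same class without perturbation, every learner needs $\Omega(2^k/k^9)$ examples.

## 1. Introduction

Angluin [1] introduced the pattern languages and proved them learnable in the limit from positive data. Lange and Wiehagen [10] found a learner with polynomial update time, here called *LWA*. Zeugmann [17] studied the time it spends until convergence. For a pattern $\pi$ with $k$ variables over an alphabet $\mathcal A$, he obtained the expected bound $O(2^kk^2|\pi|^2\log_{|\mathcal A|}(k|\mathcal A|))$ under the uniform distribution. He observed that this is impractical for large $k$, and asked how other learners compare.

Rossmanith and Zeugmann [14] sharpened the analysis, extended it to many product distributions, and introduced stochastic finite learning. Their bound is still exponential in $k$, because the *LWA* waits for examples in which all variables are replaced by single letters at once.

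Polynomial bounds are known for subclasses. Reischuk and Zeugmann [13] treat one-variable patterns. Kearns and Pitt [9] give a PAC learner for each fixed $k$ under product distributions. Case *et al.* [4] treat erasing patterns without repeated variables whose constant blocks have a fixed length. Distribution-free PAC learning of the whole class is hard (cf. Schapire [15]).

Even the uniform distribution poses a serious difficulty. An example for the pattern $c_0x_0c_1x_1c_2\cdots$ is the string $c_0c_1c_2\cdots$ after random insertions, so learning it is a problem of trace reconstruction. For the related deletion channel, quasipolynomially many traces suffice [3], and a recent preprint shows that polynomially many do not [12].

We therefore use the smoothed analysis of Spielman and Teng [16]. As in the work of Kalai, Samorodnitsky and Teng [8] on Boolean concepts, we perturb the distribution and leave the target arbitrary. In the smoothed trace reconstruction of Chen *et al.* [5], by contrast, the target is perturbed.

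Our main result is Theorem 9. Over every fixed alphabet with at least 25 letters, and under almost every $\sigma$-perturbation of the uniform distribution, all pattern languages are learnable in expected total time $(|\pi|/\sigma)^{O(1)}$. One may take $\sigma$ much smaller than $1/k$. Then every example has nearly the same probability as before, and the *LWA* still needs $2^k$ examples on average. To our knowledge, no polynomial bound for the whole class was previously known under distributions of this kind.

Theorem 10 allows unknown length weights. Theorem 11 shows that in this setting the perturbation is indispensable: without it, the number of examples used by the *LWA* is optimal up to a polynomial factor.

The learner uses substitutions of logarithmic length instead of shortest ones. It alternates between two steps.

- If it knows the distribution of the text starting at a variable, it recovers the perturbation of that variable.
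- If it knows the perturbation of a variable, it computes the distribution of the text behind any prescribed occurrence of that variable.

The first step ends with rounding, so errors do not accumulate along the pattern.

Some ingredients are familiar. Working from left to right with anchors is standard in trace reconstruction [7]. Our markers form a classical non-overlapping code (cf. [2]). Detecting a faint random signal by correlation is the principle of spread spectrum watermarking [6].

## 2. Preliminaries

Let $\mathcal A=\{0,1,\dots\}$ be an alphabet with $q$ letters. A *pattern* $\pi=\pi(1)\cdots\pi(n)$ is a non-empty string over $\mathcal A\cup\{x_0,x_1,\dots\}$. Patterns are taken in canonical form, i.e., the variables are numbered in the order of their first occurrences. The language $L(\pi)$ consists of the strings obtained by replacing every occurrence of each $x_j$ with a string $u_j\in\mathcal A^+$. We write *PAT* for the class of these languages.

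A *text* for $L(\pi)$ is a sequence with range $L(\pi)$. A learner *learns PAT in the limit* if its hypotheses converge to $\pi$ on every text for every $L(\pi)$. Its *total learning time* is the time spent until convergence. A *stochastic finite* learner receives $\delta>0$ and random examples, and stops with a single hypothesis, which must be correct with probability at least $1-\delta$.

We use three facts about the *LWA* ([10]; [17, Corollary 3 and Theorem 6]). It learns *PAT* in the limit with polynomial update time. Its hypothesis is as long as the shortest example seen. Its hypothesis equals $\pi$ once all strings of length $|\pi|$ in $L(\pi)$ have been seen.

Let $\mu=(\mu_\ell)_{\ell\ge1}$ be a probability distribution. The *length biased uniform distribution* with weights $\mu$ draws the $u_j$ independently, giving probability $\mu_{|u|}q^{-|u|}$ to $u$. The *uniform distribution* is the case $\mu_\ell=2^{-\ell}$.

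**DEFINITION 1**

*Let $\Theta$ be a positive integer. The weights $\mu$ are $\Theta$-tame if $\mu_1\ge1/2$, if $\mu_\ell\ge2^{-\ell}/\Theta$ for all $\ell$, and if $\sum_\ell\ell^2\mu_\ell\le\Theta^2$.*

The uniform weights are 3-tame.

To keep the total probability equal to one, we perturb strings in pairs. Group the letters into pairs $\{a,\bar a\}$, one of which is $\{0,1\}$. If $q$ is odd, put $\bar a=a$ for the remaining letter. For $u\in\mathcal A^+$, let $\bar u$ result from $u$ by replacing its last letter $a$ with $\bar a$.

**DEFINITION 2**

*A sign table $\xi$ assigns to every $j\ge0$ and $u\in\mathcal A^+$ a number $\xi_j(u)$ such that $\xi_j(\bar u)=-\xi_j(u)$, and $\xi_j(u)=\pm1$ whenever $u\neq\bar u$. In a random sign table, the signs for the different indices $j$ and pairs $\{u,\bar u\}$ are independent and fair.*

*The perturbed distribution $D^{\mu,\sigma,\xi}$ draws the $u_j$ independently with*

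$$\Pr(u_j=u)=\bigl(1+\sigma\xi_j(u)\bigr)\,\mu_{|u|}\,q^{-|u|}.$$

The table is chosen once, and all examples are then drawn independently from the resulting product distribution. The probability of any example of a $k$-variable pattern changes by a factor between $(1-\sigma)^k$ and $(1+\sigma)^k$.

Put $\nu_\ell=1-\mu_1-\dots-\mu_\ell$. Since the signs cancel in pairs,

$$\Pr(|u_j|=\ell)=\mu_\ell,\qquad \Pr(y\text{ is a proper prefix of }u_j)=\nu_{|y|}\,q^{-|y|}. \tag{1}$$

Besides Hoeffding's inequality, we need the following consequence of hypercontractivity [11, Theorem 9.23]. Let $f$ be a multilinear polynomial of degree at most 2 in independent fair signs, and let $\|f\|_2^2$ be the sum of its squared coefficients. Then

$$\Pr\bigl(|f|>\tau\|f\|_2\bigr)\le e^{-\tau/e}\qquad\text{for all }\tau\ge2e. \tag{2}$$

Except in Subsection 4.3, we assume that $q\ge25$ and that $1/\sigma$ is an integer with $1/\sigma\ge q$. The learner knows $\mathcal A$ and $\sigma$. Constants in $O(\cdot)$ depend only on $q$.

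## 3. The Marker Algorithm

The *marker algorithm* (abbr. *MA*) has an integer parameter $N\ge q$. In this section and in Subsection 4.1, the weights $\mu$ are $\Theta$-tame and the target satisfies $\Theta|\pi|\le N$. Hence $\mu_\ell\ge2^{-\ell}/N$, and a random example $w$ satisfies $E(|w|^2)\le N^2$ by Minkowski's inequality.

Put $p=q-2$, $b=q/p$ and $g=\sqrt p/(2b)^2$. We have $g>1$, because $(q-2)^5>16q^4$ for $q\ge25$. Let $m\ge2$ be the least integer with

$$g^m\ge N^{14}m^3/\sigma^3, \tag{3}$$

and set

$$K=32pm^2N^2,\qquad \epsilon=\frac{\sigma^2}{4qN(2b)^m},\qquad \zeta=\frac{\sigma\epsilon}{42N^2q^{5m}},\qquad \zeta_0=\frac{\sigma\zeta}{2(45q)^m}. \tag{4}$$

The algorithm reads $t_N=\lceil N^2m\,q^{2m}/\zeta_0^2\rceil$ examples. Since $m=O(\log(N/\sigma))$, both $q^m$ and $t_N$ are $(N/\sigma)^{O(1)}$. Moreover, $t_N$ increases with $N$.

Let $\mathcal B=\mathcal A\setminus\{0,1\}$ and $P_\ell=\{0,1\}\mathcal B^{\ell-1}$. The strings in $P_1\cup\dots\cup P_m$ are called *probes*. The strings in

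$$S=\{s\in P_m\mid s\ne\bar s\}$$

are called *markers*. Note that $p^{m-1}\le|S|\le|P_m|=2p^{m-1}$.

**LEMMA 1**

*If an occurrence of a probe $y$ overlaps an occurrence of a marker $s$ in some string, then both start at the same position. In particular, $y$ is a prefix of $s$.*

*Proof*

Otherwise the first letter of one of them, which is 0 or 1, would be a later letter of the other. All later letters belong to $\mathcal B$. □

### 3.1. RECOVERING THE SIGNS OF A VARIABLE

Consider a string of constants and variables that begins with $x_i$. Substitute for its variables according to $D^{\mu,\sigma,\xi}$. The value of one variable other than $x_i$ may be held fixed. Let $Y$ be the result, and put

$$V(y)=\Pr(y\text{ is a prefix of }Y),\qquad W(y)=q^{|y|}V(y).$$

Later occurrences of $x_i$ make the rest of $Y$ depend on $u_i$. The next lemma shows that probes do not see this dependence.

**LEMMA 2**

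*There are numbers $R(v)\in[0,q^{|v|}]$, $v\in\mathcal B^*$, with $R=1$ on the empty string, such that for all $a\in\{0,1\}$ and $v\in\mathcal B^*$,*

$$W(av)=\nu_{|v|+1}+\sum_{v=v'v''}\mu_{|v'|+1}\bigl(1+\sigma\xi_i(av')\bigr)R(v''). \tag{5}$$

*Proof*

Write $Y=u_iY'Y''$. Here $Y'$ is generated by the symbols before the second occurrence of $x_i$, or by all remaining symbols if there is none. Thus $Y'$ is independent of $u_i$, and $Y''$ is empty or begins with $u_i$. Put $R(v)=q^{|v|}\Pr(v\text{ is a prefix of }Y')$.

The string $av$ is a prefix of $Y$ in exactly the following disjoint cases. Either it is a proper prefix of $u_i$, or $v=v'v''$, $u_i=av'$, and $v''$ is a prefix of $Y'Y''$. In the latter case $Y''$ is empty or begins with $a\notin\mathcal B$. So $v''$ is a prefix of $Y'Y''$ if and only if it is a prefix of $Y'$. Now (5) follows from (1) and independence. □

The system (5) is triangular. Write $\beta=\xi_i(0)=-\xi_i(1)$. The equations for the empty string give $W(0)-W(1)=2\sigma\mu_1\beta$. For $|v|=\ell-1\ge1$ define

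$$Z_a(v)=W(av)-\nu_{\ell-1}-\sum_{\substack{v=v'v''\\ |v'|,|v''|\ge1}}\mu_{|v'|+1}\bigl(1+\sigma\xi_i(av')\bigr)R(v''), \tag{6}$$

and $X(v)=(1-\sigma\beta)Z_0(v)-(1+\sigma\beta)Z_1(v)$. By (5),

$$Z_a(v)=\sigma\mu_\ell\,\xi_i(av)+\mu_1\bigl(1+\sigma\xi_i(a)\bigr)R(v).$$

Therefore

$$X(v)=\sigma\mu_\ell\bigl[(1-\sigma\beta)\xi_i(0v)-(1+\sigma\beta)\xi_i(1v)\bigr], \tag{7}$$

$$2\mu_1R(v)=Z_0(v)+Z_1(v)-\sigma\mu_\ell\bigl(\xi_i(0v)+\xi_i(1v)\bigr). \tag{8}$$

If $v=\bar v$, both signs in (7) are zero. Otherwise the four possible sign pairs give the four values $\pm2\sigma\mu_\ell$ and $\pm2\sigma^2\mu_\ell$, which are at least $4\sigma^2\mu_\ell$ apart.

This leads to the procedure *DECODE*. Its input consists of approximations $\hat V(y)$ for all probes and approximate weights $\hat\mu_1,\dots,\hat\mu_m$. It takes $\beta$ to be the sign of $\hat V(0)-\hat V(1)$. It then treats the non-empty $v\in\mathcal B^*$ with $|v|<m$ in order of length. For each $v$ it evaluates (6) and $X(v)$ from the values already computed. It chooses the sign pair that makes the right side of (7) nearest to $X(v)$, or $(0,0)$ if $v=\bar v$. Finally it computes $R(v)$ from (8).

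We call approximate weights *usable* if $\hat\mu_1\ge1/2$ and

$$\max\{\mu_\ell-\zeta,\;2^{-\ell}/N\}\le\hat\mu_\ell\le\mu_\ell\qquad(1\le\ell\le m).$$

For $s=av\in P_m$, let $\mathrm{rel}(s)$ be the set of all probes $0v'$ and $1v'$, where $v'$ is a possibly empty contiguous substring of $v$. Note that $s\in\mathrm{rel}(s)$.

**LEMMA 3**

*Let $\hat\mu$ be usable and let $s\in S$. If $|\hat V(y)-V(y)|\le\epsilon p^{-|y|}$ for all $y\in\mathrm{rel}(s)$, then DECODE finds $\xi_i(s)$.*

*Proof*

Let $W'(av)$ be the right side of (5) with $\hat\mu$ in place of $\mu$, also within $\nu$. Then $|W'(av)-W(av)|\le3mq^m\zeta\le\epsilon$. The true signs and the true $R$ satisfy (5)–(8) exactly for $W'$ and $\hat\mu$, and we measure errors against this system. For $av\in\mathrm{rel}(s)$, the input $q^{|v|+1}\hat V(av)$ differs from $W'(av)$ by at most $\eta_v=2\epsilon b^{|v|+1}$.

We show by induction on $|v|$, for $av\in\mathrm{rel}(s)$, that the signs of $0v$ and $1v$ are correct and that $R(v)$ has error at most $2q\eta_v$. For the empty string this holds because $2\eta_v<\sigma$.

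In the inductive step, the weights in the sum (6) add up to at most $1/2$. Hence the error in $Z_a(v)$ is at most

$$\eta_v+(1+\sigma)\cdot\frac12\cdot\frac{2q\eta_v}{b}\le\eta_v\Bigl(1+\frac{(q+1)(q-2)}{q}\Bigr)\le q\eta_v .$$

The error in $X(v)$ is thus at most

$$2q\eta_v\le4q\epsilon b^m=\sigma^22^{-m}/N<2\sigma^2\hat\mu_{|v|+1}.$$

So the rounding is correct. By (8), the error in $R(v)$ is at most $q\eta_v/\hat\mu_1\le2q\eta_v$. □

If $\mu$ is known and rational, we take $\hat\mu=\mu$. Otherwise the weights can be found at the first variable, where $V$ is directly observable. Call $\xi$ *nondegenerate* if for every $\ell\ge2$ there is a $v\in\mathcal B^{\ell-1}$ with $\xi_0(0v)\ne\xi_0(1v)$. A random table is degenerate with probability at most

$$\sum_{\ell\ge2}2^{-p^{\ell-2}\lfloor p/2\rfloor}\le2^{2-\lfloor q/2\rfloor}. \tag{9}$$

**LEMMA 4**

*Let $\xi$ be nondegenerate and let $i=0$. Given $W(y)$ within $\zeta_0$ for all probes $y$, usable weights can be computed in time $(N/\sigma)^{O(1)}$.*

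*Proof*

We have $\mu_1=|W(0)-W(1)|/(2\sigma)$. By nondegeneracy, $\mu_\ell=\max_{|v|=\ell-1}|X(v)|/(2\sigma)$ for $\ell\ge2$. The definition of $X(v)$ involves only $\mu_1,\dots,\mu_{\ell-1}$. So we can run *DECODE* and use these formulae to compute an estimate $\tilde\mu_\ell$ just before it is needed for rounding.

Put $E_\ell=(45q)^\ell\zeta_0/\sigma$, so that $E_m=\zeta/2$. We claim that all signs are correct, and that $\tilde\mu_\ell$ and the values $R(v)$ with $|v|=\ell-1$ have error at most $E_\ell$. This is clear for $\ell=1$.

Let $\ell\ge2$. The errors of $\nu_{\ell-1}$ and of the products $\mu_{|v'|+1}R(v'')$ in (6) add up to at most

$$\sum_{j<\ell}E_j+\sum_{j=2}^{\ell-1}\bigl(E_jq^{\ell-j}+2E_{\ell-j+1}\bigr)\le3qE_{\ell-1}=:\Delta .$$

In $X(v)$, each of these quantities has a coefficient of modulus at most $4\sigma$. Hence $X(v)$ has error at most $2\zeta_0+4\sigma\Delta\le6\sigma\Delta$, and $\tilde\mu_\ell$ has error at most $3\Delta$.

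The computed $X(v)$ is therefore within $12\sigma\Delta\le\sigma\zeta<2\sigma^2\tilde\mu_\ell$ of the correct candidate value. So the rounding is correct. Each $Z_a(v)$ has error at most $3\Delta$, and $\tilde\mu_1\ge1/3$. By (8), the error in $R(v)$ is at most

$$3\bigl(3\Delta+3\sigma\Delta+E_1q^{\ell-1}\bigr)\le15\Delta=E_\ell .$$

This proves the claim.

Finally, subtract $\zeta/2$ from each $\tilde\mu_\ell$. If necessary, raise the result to $2^{-\ell}/N$, or to $1/2$ when $\ell=1$. The weights obtained are usable. □

### 3.2. LOOKING BEHIND A VARIABLE

We append an end symbol $\#$ to $\pi$ and to all examples. A *test* is a probe, a letter, the symbol $\#$, or a special symbol $*$, which asks whether the last variable comes again. We put $|\#|=|*|=1$. There are at most $q^{m+1}$ tests.

Fix a position $d\le|\pi|+1$, and let $Y$ be the part of the example generated by $\pi(d)\pi(d+1)\cdots\#$. We define the numbers $V_d(y)$ that the algorithm wants to know.

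If no variable precedes position $d$, put $V_d(*)=0$, and $V_d(y)=\Pr(y\text{ is a prefix of }Y)$ for the other tests. These probabilities can be estimated directly.

Otherwise, suppose that the last variable before position $d$ is the $r$th occurrence of $x_j$, and that $c$ constants lie between it and position $d$. Put $V_d(*)=1$ if $\pi(d)=x_j$, and $V_d(*)=0$ if not. In the latter case we also define

$$V_d(y)=\Pr(y\text{ is a prefix of }Y\mid u_j=s)\qquad(y\ne*,\ s\in S).$$

This does not depend on $s$. Indeed, $Y$ does not begin with a copy of $u_j$, and $y$ cannot reach the first letter of a later copy.

For $s\in S$, let $A(s,y)$ be the following event: the example contains an $r$th occurrence of $s$, and $c$ letters after the end of that occurrence it continues with $y$. For $y=*$, it is to continue with $s$ itself. Put $F(s,y)=\Pr(A(s,y))$.

Most occurrences of $s$ may be accidental. We shall isolate those caused by $u_j=s$ by correlating $F(s,y)$ with $\xi_j(s)$. Strings that the pattern produces unusually often must first be discarded, and this must be done independently of the signs used in the correlation.

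For a test $y$ with $|y|\ge2$, let $O_y$ be the event that $y$ or $\bar y$ occurs in the example. For $|y|=1$, let $O_y$ be the sure event. Define

$$h(s,y)=\Pr(O_s\cap O_y),\qquad \lambda(y)=p^{|y|}\sum_{s\in S}h(s,y),\qquad \Lambda(s)=\max_{y\in\mathrm{rel}(s)}\lambda(y).$$

A test is *light* if $\lambda(y)\le3K$. With $\varphi(x)=\min\{1,\max\{0,2-x\}\}$ and $\theta_y=24K/(|S|p^{|y|})$, set

$$\omega(s,y)=\varphi\bigl(\Lambda(s)/K\bigr)\,\varphi\bigl(h(s,y)/\theta_y\bigr),\qquad \Omega(y)=\sum_{s\in S}\omega(s,y).$$

Our estimator for $V_d(y)$ is

$$U_d(y)=\frac1{\kappa\,\Omega(y)}\sum_{s\in S}\omega(s,y)\,\xi_j(s)\,F(s,y),\qquad\text{where }\kappa=\sigma\mu_mq^{-m}. \tag{10}$$

It is taken to be 0 if $\Omega(y)=0$.

**LEMMA 5**

1. *At least $7/8$ of the markers satisfy $\Lambda(s)\le K$. All tests of length one are light. Every light test satisfies $\Omega(y)\ge|S|/2$.*
2. *For every $j$, the numbers $h(s,y)$ do not depend on the values of $\xi_j$ on $S$. They remain the same if these values are all replaced by $0$.*

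*Proof*

For each $\ell\ge2$, an example $w$ belongs to at most $2|w|$ of the events $O_y$ with $y\in P_\ell$. Thus $\lambda(y)\le2pN$ if $|y|=1$, and

$$\sum_{y\in P_\ell}\sum_{s\in S}h(s,y)\le4E(|w|^2)\le4N^2\qquad(\ell\ge2).$$

So the mean of $\lambda$ over each $P_\ell$ is at most $2pN^2$.

Choose $av\in P_m$ uniformly. The substring of $v$ at any fixed place is uniformly distributed, and there are at most $m^2/2$ places, counting the empty substring once. Bounding the maximum by the sum, the mean of $\Lambda$ over $P_m$ is at most $2pm^2N^2$. Its mean over $S$ is therefore at most $K/8$. By Markov's inequality, at most $1/8$ of the markers have $\Lambda(s)>K$.

If $y$ is light, the mean of $h(s,y)$ over $S$ is at most $\theta_y/8$. Hence $\omega(s,y)=1$ for at least $3/4$ of the markers. This proves Assertion 1.

For Assertion 2, fix the values of all variables except $x_j$, and change $u_j$ from $u\in S$ to $\bar u$. By Lemma 1, an occurrence of a probe is either disjoint from the copies of $u_j$ or is a prefix of one of them. The set $\{y,\bar y\}$ contains a prefix of $u$ if and only if it contains a prefix of $\bar u$. So none of the events $O_y$ is affected. Since $\Pr(u_j=u)+\Pr(u_j=\bar u)$ does not depend on $\xi_j(u)$, the assertion follows. □

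### 3.3. THE ALGORITHM

The *MA* replaces the probabilities $h$ and $F$ by their relative frequencies among its $t_N$ examples, and $\mu_m$ by $\hat\mu_m$. Quantities computed in this way carry a hat. Let $\hat S=\{s\in S\mid\hat\Lambda(s)<2K\}$.

The algorithm maintains a string $\rho$, initially empty. For each variable of $\rho$ it stores a vector of signs indexed by $\hat S$. For $d=1,\dots,N+1$ it performs the following round.

1. If $\rho$ contains no variable, put $\hat V(*)=0$. For $y\ne*$, let $\hat V(y)$ be the fraction of examples that continue with $y$ after $d-1$ letters. If $\rho$ does contain a variable, read $j,r,c$ off $\rho$ and put $\hat V(y)=\hat U_d(y)$, using the signs stored for $x_j$. Only markers in $\hat S$ have nonzero weight here.
2. If $\hat V(*)>1/2$, append $x_j$ to $\rho$.
3. Otherwise, if $\hat V(\#)>1/2$, output $\rho$ and stop.
4. Otherwise, if $\hat V(a)>1/2$ for some letter $a$, append $a$.
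5. Otherwise, run *DECODE* on $\hat V$, first computing weights by Lemma 4 if none are available. Restrict the resulting signs to $\hat S$. If this vector is stored for some $x_i$, append $x_i$. If not, append the next unused variable and store the vector for it.

If the computation is undefined or yields no pattern, the output is $x_0$. All numbers are rationals of polynomial bit length. The running time is $(N/\sigma)^{O(1)}$ times the total length of the examples.

## 4. Average-Case Analysis of the *MA*

There are two sources of randomness, the sign table and the examples. We first show that almost all tables work for all patterns simultaneously. We then fix such a table and estimate the total learning time.

### 4.1. ESTIMATING THE ERROR

**THEOREM 6**

*Fix $\pi$, a position $d$ preceded by a variable, and a test $y$ for which $V_d(y)$ is defined. For a random sign table, the probability that $y$ is light and*

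$$|U_d(y)-V_d(y)|>\tfrac12\,\epsilon\,p^{-|y|} \tag{11}$$

*is at most $e^{-3N^2m}$.*

*Proof*

Let $x_j$ be the last variable before position $d$. Condition on all signs except the values of $\xi_j$ on $S$. By Lemma 5, this determines the weights $\omega(s)=\omega(s,y)$ and whether $y$ is light. It also determines $V_d(y)$. Assume that $y$ is light.

Let $F^0(s)$ be the value of $F(s,y)$ when $\xi_j$ is replaced by 0 on $S$. Let $F(s\mid u)=\Pr(A(s,y)\mid u_j=u)$. Neither depends on the remaining signs, and

$$F(s,y)=F^0(s)+\kappa\sum_{u\in S}\xi_j(u)F(s\mid u).$$

The sum in (10) therefore equals

$$\kappa\sum_{s\in S}\omega(s)\bigl(F(s\mid s)-F(s\mid\bar s)\bigr)+f, \tag{12}$$

where

$$f=\sum_{s\in S}\omega(s)F^0(s)\xi_j(s)+\kappa\sum_{s\in S}\ \sum_{u\in S\setminus\{s,\bar s\}}\omega(s)F(s\mid u)\,\xi_j(s)\xi_j(u).$$

*Claim 1.* $\|f\|_2\le2\theta_y\sqrt{|S|}$.

We have $A(s,y)\subseteq O_s\cap O_y$. By Assertion 2 of Lemma 5, it follows that $F^0(s)\le h(s,y)$. This is at most $2\theta_y$ whenever $\omega(s)>0$.

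Regard $f$ as a polynomial in $|S|/2$ independent signs. Its linear coefficients have modulus at most $2\theta_y$. Their squares add up to at most $2|S|\theta_y^2$.

For fixed $s$, the nonnegative numbers $\kappa\omega(s)F(s\mid u)$, $u\in S$, add up to at most $\sigma\omega(s)F^0(s)\le2\sigma\theta_y$. Each quadratic monomial collects eight of these numbers. Hence the squares of the quadratic coefficients add up to at most $8|S|(2\sigma\theta_y)^2\le|S|\theta_y^2$. This proves Claim 1.

Put $\gamma=\Pr(u_j\in S)=|S|\mu_mq^{-m}$.

*Claim 2.* $\displaystyle\sum_{s\in S}\omega(s)\bigl(|F(s\mid s)-V_d(y)|+F(s\mid\bar s)\bigr)\le14Kp^{-|y|}/\gamma$.

Let $w^\circ$ be the example with every copy of $u_j$ replaced by a blank symbol outside $\mathcal A$. Define the events $O^\circ_s$ and $O^\circ_y$ for $w^\circ$ as before. They are independent of $u_j$ and imply $O_s$ and $O_y$, respectively. In particular,

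$$\Pr(O_s^\circ\cap O_y^\circ)\le h(s,y)/\gamma,\qquad \Pr(O_s^\circ)\le\Pr(O_s)/\gamma .$$

Suppose that $O^\circ_s$ fails. If $u_j=s$, then by Lemma 1 the occurrences of $s$ are exactly the copies of $u_j$. The $r$th occurrence is thus the intended one. So $A(s,y)$ holds exactly when $y$ is a prefix of $Y$ or, for $y=*$, when $\pi(d)=x_j$. If $u_j=\bar s$, then $s$ does not occur at all. Consequently, both $|F(s\mid s)-V_d(y)|$ and $F(s\mid\bar s)$ are at most $\Pr(O_s^\circ)$.

Call $s$ *exceptional* if $|y|\ge2$ and $y$ is a prefix of $s$ or $\bar s$. Let $s$ be non-exceptional and $u_j\in\{s,\bar s\}$. Then each of the events $A(s,y)$ and "$y$ is a prefix of $Y$" implies $O_y^\circ$. This follows from Lemma 1 if $|y|\ge2$, and is trivial otherwise. The bound for both terms therefore improves to $\Pr(O_s^\circ\cap O_y^\circ)$. Since $y$ is light, the non-exceptional markers contribute at most

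$$\frac2\gamma\sum_{s\in S}h(s,y)\le 6Kp^{-|y|}/\gamma .$$

There are at most $2p^{m-|y|}$ exceptional markers. If $\omega(s)>0$, then

$$p^m\Pr(O_s)=p^mh(s,s)\le\lambda(s)\le\Lambda(s)\le2K.$$

So the exceptional markers contribute at most $8Kp^{-|y|}/\gamma$. This proves Claim 2.

Now apply (2) with $\tau=10N^2m$. Outside an event of probability at most $e^{-3N^2m}$, we have $|f|\le2\tau\theta_y\sqrt{|S|}$. Divide (12) by $\kappa\Omega(y)$, and use $\Omega(y)\ge|S|/2$ and $\kappa|S|=\sigma\gamma$. This gives

$$p^{|y|}\,|U_d(y)-V_d(y)|\le\frac{28K}{\gamma|S|}+\frac{96\tau K}{\sigma\gamma\sqrt{|S|}}\le\frac{124\,\tau K}{\sigma\gamma\sqrt{|S|}}.$$

We have $\gamma\ge(2b)^{-m}/(pN)$ and $|S|\ge p^{m-1}$. By (4), the right side is at most $\epsilon/2$ provided that

$$g^m\ge317440\,q\,p^{5/2}N^6m^3/\sigma^3 .$$

This follows from (3), because $N\ge q\ge25$. □

**DEFINITION 3**

*For given $\mu$, $\Theta$ and $\sigma$, a sign table is $N$-good if the following conditions hold.*

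1. *Inequality (11) fails for every $\pi$ with $\Theta|\pi|\le N$, every position $d$ preceded by a variable, and every light test $y$ for which $V_d(y)$ is defined.*
2. *For all $i<j<N$, the functions $\xi_i$ and $\xi_j$ differ on more than $|S|/4$ markers.*

**COROLLARY 7**

*A random sign table is $N$-good with probability at least $1-e^{-N}$.*

*Proof*

Condition 1 concerns at most $(2N+1)^NNq^{m+1}\le e^{2N^2m}$ triples $(\pi,d,y)$. By Hoeffding's inequality, a given pair $i,j$ violates Condition 2 with probability at most $e^{-|S|/16}$. Since $p\ge g^2$, (3) gives $|S|\ge N^{27}$. The total failure probability is at most $e^{-N^2m}+N^2e^{-|S|/16}\le e^{-N}$. □

**THEOREM 8**

*Let $\xi$ be $N$-good and let $\Theta|\pi|\le N$. Assume that usable weights are supplied or that $\xi$ is nondegenerate. Then the MA outputs $\pi$ with probability at least $1-e^{-N}$.*

*Proof*

Taking all possible $r$, $c$ and $d$ into account, the algorithm uses the frequencies of at most $3N^2q^{2m+1}$ events. By Hoeffding's inequality, each deviates from its probability by more than $\zeta_0q^{-m}$ with probability at most $2e^{-2N^2m}$. With probability at least $1-e^{-N}$, none does. We assume this from now on.

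All frequencies are then accurate within $\zeta$. Hence

$$|\hat\Lambda(s)-\Lambda(s)|\le p^{2m}\zeta\le1/8,\qquad |\hat\omega(s,y)-\omega(s,y)|\le2p^{2m}\zeta .$$

By Lemma 5, $\hat S$ contains at least $7/8$ of the markers. For $s\in\hat S$, all probes in $\mathrm{rel}(s)$ are light.

We prove by induction that at the start of round $d$ we have $\rho=\pi(1)\cdots\pi(d-1)$, all stored signs are correct, and any weights computed so far are usable.

We first check that Step 1 achieves

$$|\hat V(y)-V_d(y)|\le\epsilon p^{-|y|} \tag{13}$$

for all light $y$ for which $V_d(y)$ is defined. This is clear if $\rho$ contains no variable. Otherwise, the computed sum in (10) has error at most $3|S|p^{2m}\zeta$, and $\hat\Omega(y)$ has error at most $2|S|p^{2m}\zeta\le|S|/4$. The exact sum has modulus at most $\Omega(y)$, and $\Omega(y)\ge|S|/2$. So their quotient has error at most $20p^{2m}\zeta$. Furthermore,

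$$1/\hat\kappa\le N(2q)^m/\sigma,\qquad |1/\hat\kappa-1/\kappa|\le N^2(4q)^m\zeta/\sigma .$$

It follows that

$$|\hat U_d(y)-U_d(y)|\le21N^2q^{4m}\zeta/\sigma\le\tfrac12\epsilon p^{-m}.$$

Together with Condition 1 of Definition 3, this proves (13).

Tests of length one are light, and $\epsilon<1/4$. So Step 2 applies exactly when $\pi(d)=x_j$. Suppose that it does not apply. If $\pi(d)$ is a constant or $\#$, then $V_d$ equals 1 on this symbol and 0 on the other tests of length one. Steps 3 and 4 then act correctly.

If $\pi(d)$ is a variable $x_i$, then $V_d(\#)=0$ and $V_d(a)\le2/q$ for all letters $a$. Thus Step 5 is reached, and $V_d$ is of the form considered in Subsection 3.1. If weights are still missing, then this is the first variable, and Lemma 4 supplies usable ones.

By (13) and Lemma 3, *DECODE* finds $\xi_i(s)$ for every $s\in\hat S$. By Condition 2 of Definition 3, different variables have different sign vectors on $\hat S$. Since $\pi$ is canonical, the correct variable is appended. □

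### 4.2. RESULTS CONCERNING THE TOTAL LEARNING TIME

Let $N_0(\xi)$ be the least $N\ge q$ such that $\xi$ is $N'$-good for all $N'\ge N$. Corollary 7 gives

$$\Pr(N_0>N)\le2e^{-N}\qquad(N\ge q). \tag{14}$$

So $N_0$ is finite almost surely, and it equals $q$ with probability greater than $1-10^{-10}$. We can now prove the main result.

**THEOREM 9**

*Let $|\mathcal A|\ge25$, let $1/\sigma\ge|\mathcal A|$ be an integer, and let $\mu_\ell=2^{-\ell}$. There is a learner $M$, depending only on $\mathcal A$ and $\sigma$, with the following properties.*

1. *$M$ learns PAT in the limit from every text.*
2. *For almost every sign table $\xi$ and for all patterns $\pi$, the expected total learning time of $M$ under $D^{\mu,\sigma,\xi}$ is at most*

$$\bigl((|\pi|+N_0(\xi))/\sigma\bigr)^{O(1)}.$$

*The exponent depends only on $|\mathcal A|$, and $N_0$ satisfies (14).*

*Proof*

Let $H_t$ be the hypothesis of the *LWA* after $t$ examples. If $t<t_q$ or $t\ge(4q)^{2|H_t|}$, then $M$ outputs $H_t$. Otherwise let $N(t)$ be the largest $N$ with $t_N\le t$. In this case $M$ runs the *MA* with parameter $N(t)$ and the exact weights on the first $t_{N(t)}$ examples, and outputs the result.

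The length $|H_t|$ never increases. So on every text $M$ eventually agrees with the *LWA*, which proves Assertion 1.

Let $n=|\pi|$ and $N_1=\max\{3n,N_0(\xi)\}$, and consider a time $t\ge t_{N_1}$. By Theorem 8, the *MA* with parameter $N(t)$ errs with probability at most $e^{-N(t)}$.

Since $|H_t|\ge n$, the hypothesis $H_t$ can be used only if $t\ge(4q)^{2n}$. For such $t$, each of the at most $q^n\le t$ shortest strings of $L(\pi)$ has probability at least $(4q)^{-n}\ge t^{-1/2}$. Hence $\Pr(H_t\ne\pi)\le te^{-\sqrt t}$.

Choose a constant $c_1$ with $t_N\le(N/\sigma)^{c_1}$ for all $N$. Then $N(t)>\sigma t^{1/c_1}-1$. Let $C$ be the number of examples read until convergence. Either $C\le t_{N_1}$, or the hypothesis at time $C-1\ge t_{N_1}$ is wrong. So for every constant $a$,

$$E(C^a)\le t_{N_1}^a+\sum_{t\ge1}(t+1)^a\Bigl(e^{1-\sigma t^{1/c_1}}+te^{-\sqrt t}\Bigr)=(N_1/\sigma)^{O(1)}.$$

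The update time $T_t$ is polynomial in $1/\sigma$ and in the total length of the first $t$ examples. All moments of $|u_j|$ are finite by (1). Minkowski's inequality therefore gives $E(T_t^2)^{1/2}\le(tn/\sigma)^{c_2}$ for a constant $c_2$. By the Cauchy–Schwarz and Markov inequalities, the expected total learning time is at most

$$\sum_{t\ge1}\Pr(C\ge t)^{1/2}(tn/\sigma)^{c_2}\le(n/\sigma)^{c_2}\,E(C^{2c_2+4})^{1/2}\sum_{t\ge1}t^{-2}=(N_1/\sigma)^{O(1)}.\qquad\square$$

The next theorem removes the knowledge of the length weights.

**THEOREM 10**

*Let $\mathcal A$ and $\sigma$ be as in Theorem 9. There is a stochastic finite learner, given only $\mathcal A$, $\sigma$, $\Theta$ and $\delta$, with the following property. For every $\Theta$-tame $\mu$, all sign tables outside a set of measure at most*

$$2^{2-\lfloor q/2\rfloor}+2e^{-q}<10^{-3}$$

*are such that the learner identifies every pattern $\pi$ under $D^{\mu,\sigma,\xi}$ with probability at least $1-\delta$. Its expected total time is polynomial in $|\pi|$, $\Theta$, $1/\sigma$ and $\log(1/\delta)$.*

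*Proof*

Exclude the tables that are degenerate or have $N_0>q$. Their measure is bounded by (9) and (14).

The learner finds the least integer $n'\ge\max\{q,\ln(1/\delta)\}$ such that one of the first $n'$ examples has length at most $n'$. Then $n'\ge|\pi|$. It runs the *MA* with $N=\Theta n'$ on fresh examples. By Theorem 8, the error probability is at most $e^{-N}\le\delta$.

Since $E(|w|)\le\Theta|\pi|$, we have $\Pr(n'>t)\le2^{-t}$ for all integers $t\ge\max\{q,\ln(1/\delta),2\Theta|\pi|\}$. Given $n'$, the *MA* takes expected time $(N/\sigma)^{O(1)}$. Averaging over $n'$ gives the time bound. □

### 4.3. A LOWER BOUND FOR UNPERTURBED DISTRIBUTIONS

For tame weights without perturbation, the *LWA* converges after $O(2^k\log(k+1))$ examples on average [14, 17]. We show that no learner is substantially better on this class. The proof uses the standard two-point method and applies to every alphabet.

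**THEOREM 11**

*Let $|\mathcal A|\ge2$ and $k\ge3$. There are $O(k^9)$-tame weights $\mu$ and $\mu'$ with the following property. Under the corresponding unperturbed distributions, an example of $x_0\cdots x_{k-1}$ under $\mu$ and an example of $x_0\cdots x_k$ under $\mu'$ have total variation distance $O(k^92^{-k})$.*

*Consequently, every limit learner, and every stochastic finite learner with $\delta\le1/4$, needs $\Omega(2^k/k^9)$ examples in expectation in at least one of the two cases.*

*Proof*

In both cases an example is uniformly distributed given its length. So it suffices to compare the generating functions of the lengths.

Put $J=4k^2$, $T=300J^4$ and $\varrho=1+1/(2T)$. For $a=1,2$ let

$$G_a(z)=\frac1{1+aT(1-z)},$$

and let $\chi=1-G_1$. The $G_a$ generate geometric distributions. The coefficient of $z^n$ in $G_2$ is $\varrho^{-n}/(1+2T)$.

Solving for $z$ gives $z=(1-(1+1/T)\chi)/(1-\chi)$. Whenever $(1+1/T)|\chi|<1$, we therefore have

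$$z=\exp\Bigl(-\sum_{i\ge1}\alpha_i\chi^i\Bigr),\qquad\text{where }\alpha_i=\frac{(1+1/T)^i-1}{i}. \tag{15}$$

Define

$$Q=\sum_{i=1}^J\alpha_i\chi^i,\qquad \Phi=(k\ln2-2)(G_1-1)+(G_2-1).$$

We let $\mu$ and $\mu'$ have the generating functions $z\exp(\Phi/k)$ and $z\exp((\Phi+Q)/(k+1))$.

*Claim 1.* These functions define $O(kT)$-tame weights.

For $|z|\le\varrho$ we have $\operatorname{Re}\,T(1-z)\ge-1/2$, and hence $|\chi|\le1$. Since $\alpha_i\le2/T$ for $i\le J$, also $|Q|\le1$. Moreover, $|\chi^i-1|\le i|G_1|$. By Parseval's identity, the mean of $|G_1|^2$ on $|z|=\varrho$ is at most $2/T$. By Cauchy's formula, the coefficient of $z^n$ in $Q$, for $n\ge1$, has modulus at most

$$\frac2T\,J^2\sqrt{\frac2T}\;\varrho^{-n}\le\frac{\varrho^{-n}}{2(1+2T)}.$$

Thus, in both $\Phi$ and $\Phi+Q$, the coefficient of $z^n$ is at least $\varrho^{-n}/(6T)$ for $n\ge1$. These coefficients add up to at most $k\ln2$, and both functions vanish at $z=1$.

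It follows that $\mu$ and $\mu'$ are probability distributions with $\mu_1,\mu_1'\ge1/2$, and that $\mu_\ell,\mu'_\ell\ge2^{-\ell}/(6T(k+1))$. At $z_0=1+1/(4T)$ we have $\Phi(z_0)\le k$, so both generating functions are $O(1)$ there. Their second moments are therefore $O(T^2)$. This proves Claim 1.

The example lengths have the generating functions $f=z^ke^{\Phi}$ and $\tilde f=f\cdot ze^{Q}$.

*Claim 2.* On the unit circle, $|f-\tilde f|=O(2^{-k})$.

Suppose first that $|\chi|\le1-1/k$. Then $(1+1/T)|\chi|\le1-1/(2k)$. The terms with $i>J$ in (15) add up to at most $(2k/J)e^{-J/(2k)}\le e^{-2k}$ in modulus. Hence $|ze^Q-1|\le2e^{-2k}$, while $|f|\le1$.

Now suppose that $|\chi|>1-1/k$. On the unit circle $\operatorname{Re}\,T(1-z)\ge0$, which implies $\operatorname{Re}\chi\ge|\chi|^2$. Also $\operatorname{Re}G_2\le1$. Therefore

$$|f|\le\exp\bigl(-(k\ln2-2)|\chi|^2\bigr)\le4e^2\,2^{-k},$$

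and $|\tilde f|\le e|f|$. This proves Claim 2.

By Claim 2, every coefficient of $f-\tilde f$ is $O(2^{-k})$. Since $f(z_0)$ and $\tilde f(z_0)$ are $e^{O(k)}$, both lengths are $O(kT)$ except with probability $2^{-k}$. The total variation distance is thus $O(kT2^{-k})=O(k^92^{-k})$.

Finally, suppose that a learner needs at most $t$ examples in expectation in both cases. By Markov's inequality, it presents the correct pattern after $\lceil8t\rceil$ examples with probability at least $5/8$ in each case. The two sample distributions then have distance at least $1/4$. Hence $\lceil8t\rceil\cdot O(k^92^{-k})\ge1/4$. □

## 5. Conclusions and Open Problems

We have compared the *LWA* with arbitrary learners, following the question raised in [17]. In the worst case over tame length biased uniform distributions, its factor $2^k$ is unavoidable. After a random perturbation of inverse polynomial size, and over alphabets with at least 25 letters, the whole class *PAT* is learnable in polynomial expected total time. The learner knows neither the signs nor the weights, and the target may be chosen after the signs have been fixed.

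Several questions remain open.

- **The unperturbed uniform distribution.** Our results do not determine its complexity. Theorem 9 needs different signs for different variables, and Theorem 11 needs unknown weights.
- **Small alphabets.** The bound 25 comes from the condition $g>1$. A marker of length $m$ must provide enough precision to decode the next marker of the same length. A binary alphabet would require a different idea.
- **Other perturbations.** The rounding in Lemma 3 uses the fact that the perturbation has a known size. We do not know whether continuous perturbations, or perturbations of the letter frequencies alone, suffice.
- **The exponent.** Our polynomials have large degree, especially near $|\mathcal A|=25$. A practical learner would need much better bounds.
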